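# DANSKIN'S THEOREM FROM THE TUBE LEMMA, WITH AN APPLICATION TO THE MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of Bernhard and Rapaport's four versions of Danskin's theorem. The two compact versions follow from the tube lemma, with no maximization at a perturbed point. The two noncompact versions, which assume uniform directional differentiability, follow from the compact one applied to a set in the plane. We make explicit two conventions without which the statements fail: the data are continuous along the ray considered, and upper limits of subdifferentials consist of weak-star cluster points. The minimax theorems follow, as do the convex–concave formulas, with a separability assumption where these rest on sequences.

*Key words and phrases:* Upper envelope, directional derivative, subdifferential, minimax.

## 1. INTRODUCTION

### 1.1. *The problem and earlier work*

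Danskin [1] showed that if $V$ is compact, and $J(u,v)$ and its gradient in $u\in\mathbb R^n$ are jointly continuous, then $\bar J(u)=\max_v J(u,v)$ has the directional derivative

$$D\bar J(u;h)=\max_{v\in\hat V(u)}D_1J(u,v;h),$$

where $\hat V(u)$ is the set of maximizers. The main result of Bernhard and Rapaport [2] extends this formula in four forms:

- Theorem D1, for compact $V$ and upper semicontinuous (u.s.c.) data;
- Theorem D2, for arbitrary $V$, with uniform differentiability and bounded slopes;
- Theorems C1 and C2, their counterparts for convex functions locally bounded above.

Their proofs take fifteen propositions and two lemmas. We keep their theorem names, and use none of their results.

The usual proof of the differentiable compact case [1–3] selects maximizers at $u+t_nh$, extracts a cluster point, and proves that it is a maximizer at $u$. It then passes to the limit in a mean value estimate along the moving maximizers. We omit these steps. Draw through $\bar J(u)$ a line slightly steeper than the formula predicts. Each graph $t\mapsto J(u+th,v)$ either starts strictly below this line, or starts on it with a smaller slope. Both situations keep nearby graphs below the line for a while, and compactness makes that time uniform. This is the whole proof of the upper bound.

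For noncompact $V$, we replace each graph by its tangent, regard the tangent as a point of $\mathbb R^2$, and take the closure. The maximizing sequences of [2] then become ordinary maximizers in a compact set.

Several earlier arguments are close to ours. Theorem C1 goes back to Valadier [4]. Aubin's proof [5], as we recall it, uses nested closed sets and is essentially our Section 3.1 in complementary form, so we claim no gain for that case taken alone. The affine case of Theorem D2 has a short direct proof; see Römisch [6] and Cárcamo, Cuevas and Rodríguez [7, Theorem 2.1]. Milgrom and Segal [8] use uniform differentiability when maximizers exist, and Katzourakis [9] treats essential suprema. Correa, Hantoute and López [10] compactify the index set of a convex family by the Stone–Čech construction; here two real coordinates suffice.

Covering arguments are classical, and we claim no priority for the device. The contribution is the short proof of Theorem D1 under semicontinuity alone, and the derivation of all four theorems from one elementary lemma. Sections 4 and 5 recover the applications in [2]. The remarks give a counterexample for each restriction we add to the printed statements.

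### 1.2. *Framework*

Let $U$ be a subset of a Banach space $\mathscr U$, let $V$ be a nonempty set, and let $J:U\times V\to\mathbb R$. Put $\bar J(u)=\sup_vJ(u,v)$ and, when this is finite,

$$V_\epsilon(u)=\{v\mid J(u,v)\ge\bar J(u)-\epsilon\},\qquad \hat V(u)=V_0(u).$$

Let $\mathscr W(u)$ be the set of sequences $\{v_n\}$ with $J(u,v_n)\to\bar J(u)$. Directional derivatives are one-sided. Given $u$ and $h$, we assume that $u+th\in U$ for $t$ in some interval $[0,\theta]$, $\theta>0$, and write

$$d(v)=D_1J(u,v;h),\qquad E_a=\{(t,v)\in[0,\theta]\times V\mid J(u+th,v)\le\bar J(u)+at\}.$$

A topological space is *countably compact* if every increasing sequence of open sets covering it has a term equal to the whole space. Compact spaces and sequentially compact spaces both have this property. In such a space, sequences have cluster points and u.s.c. functions attain their maximum. No separation axiom is assumed.

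**LEMMA** (tube lemma). *Let $V$ be countably compact. If $E_a$ is a neighborhood of every point $(0,v)$ in $[0,\theta]\times V$, then $\bar J(u+th)\le\bar J(u)+at$ for all small $t\geq0$.*

*Proof.* The interiors of the sets $\{v\mid[0,\theta/n]\times\{v\}\subset E_a\}$ increase with $n$ and cover $V$. Hence one of them is $V$. ∎

## 2. DIFFERENTIABLE DATA

### 2.1. *Compact $V$*

*Hypotheses D1.*

- D1.0. $V$ is compact, or only countably compact.
- D1.1. The map $(t,v)\mapsto J(u+th,v)$ is u.s.c. at every point $(0,v)$.
- D1.2. For every $v$, the map $t\mapsto J(u+th,v)$ is continuous on $[0,\theta]$ and has a finite right derivative $D_1J(u+th,v;h)$ on $[0,\theta)$.
- D1.3. The map $(t,v)\mapsto D_1J(u+th,v;h)$ is u.s.c. at every point $(0,v)$.

**THEOREM D1.** *Under hypotheses D1, the derivative $D\bar J(u;h)$ exists, and*

$$D\bar J(u;h)=\max_{v\in\hat V(u)}D_1J(u,v;h).$$

*Proof.* Since $J(u,\cdot)$ and $d$ are u.s.c., $\hat V(u)$ is nonempty and closed, and $d$ attains its maximum $D$ over it at some $\hat v$. Thus

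$$\bar J(u+th)\ge J(u+th,\hat v)=\bar J(u)+tD+o(t).$$

Fix $a>D$ and put $\varphi(t,v)=J(u+th,v)-at$. By the lemma, it suffices to show that $\varphi\le\bar J(u)$ near each point $(0,v)$.

If $v\notin\hat V(u)$, then $\varphi(0,v)<\bar J(u)$, and D1.1 preserves this inequality nearby.

If $v\in\hat V(u)$, then by D1.3 the right derivative of $\varphi$ in $t$ is negative on some neighborhood $[0,\tau)\times N$ of $(0,v)$. For $(t,v')$ in this neighborhood, $\varphi(\cdot,v')$ can attain its minimum over $[0,t]$ only at $t$. Hence $\varphi(t,v')\le\varphi(0,v')\le\bar J(u)$. ∎

*Remark 1.* In [2], hypothesis D1.2 asks for a bounded directional derivative, and the proof takes this to imply absolute continuity in $t$. We use only continuity, and lower semicontinuity would do. A bounded right derivative alone is insufficient. Take $U=V=[0,1]$, $u=0$, $h=1$, with $J(t,v)=v$ for $t\ge v$ and $J(t,v)=0$ otherwise. Then $J$ is u.s.c. and all its right derivatives in $t$ vanish, yet $\bar J(t)=t$.

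### 2.2. *Arbitrary $V$*

*Hypotheses D2.* The value $\bar J(u)$ is finite, and:

- D2.1. $[J(u+th,v)-J(u,v)]/t\to d(v)$ as $t\downarrow0$, uniformly in $v\in V$.
- D2.2. $|d(v)|\le M$ for some $M$ and all $v$.

These are weaker than the hypotheses of [2], which also require bounds and semicontinuity for the derivatives at nearby points.

**THEOREM D2.** *Under hypotheses D2, $\bar J(u+th)$ is finite for small $t\ge0$, and*

$$D\bar J(u;h)=\max_{\{v_n\}\in\mathscr W(u)}\ \limsup_{n\to\infty}D_1J(u,v_n;h).$$

*Proof.* By D2.1, $\bar J(u+th)=L(t)+o(t)$, where $L(t)=\sup_v[J(u,v)+td(v)]$. For $2Mt<1$, points outside $V_1(u)$ do not affect this supremum: they give at most $\bar J(u)-1+Mt$, whereas $L(t)\ge\bar J(u)-Mt$. Therefore

$$L(t)=\max_{(\alpha,\beta)\in K}(\alpha+t\beta),\qquad K=\overline{\{(J(u,v),d(v))\mid v\in V_1(u)\}}\subset\mathbb R^2 .$$

The set $K$ is compact. By Theorem D1, the right derivative of $L$ at $0$ is the largest $\beta$ with $(\bar J(u),\beta)\in K$. Such numbers $\beta$ are exactly the cluster values of $d$ along maximizing sequences. ∎

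## 3. CONVEX DATA

*Hypotheses C.*

- C1. $U$ is convex, and $J(\cdot,v)$ is convex for every $v$.
- C2. $J$ is bounded above on $\tilde U\times V$, for some nonempty open set $\tilde U\subset U$.

Let $U_0$ be the interior of $\{\bar J<\infty\}$. The dual $\mathscr U'$ carries its weak-star topology, and closures in it refer to that topology. Besides the Banach–Alaoglu theorem, we use the following textbook facts [11, Chapters 1 and 2].

(a) A convex function bounded above near one point is continuous on the interior of its domain. Thus $\bar J$ and all the $J(\cdot,v)$ are continuous on $U_0$.

(b) If $f$ is convex and continuous at $u$, then $\partial f(u)$ is nonempty, convex and weak-star compact, and $Df(u;h)=\max_{p\in\partial f(u)}(p,h)$.

(c) A point $q$ belongs to $\overline{co}\,S$ if and only if $(q,h)\le\sup_{p\in S}(p,h)$ for every $h\in\mathscr U$.

Fix $u\in U_0$ and put $S_\epsilon=\bigcup_{v\in V_\epsilon(u)}\partial_1J(u,v)$. Every $p\in S_\epsilon$ satisfies

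$$\bar J(x)\ge\bar J(u)-\epsilon+(p,x-u)\qquad\text{for all }x\in U.$$

This condition is closed and convex in $p$, and $\bar J$ is bounded on a ball about $u$. Hence

$$S_1\text{ is norm bounded},\qquad S_0\subset\bigcap_{\epsilon>0}\overline{co}\,S_\epsilon\subset\partial\bar J(u).\tag{3.1}$$

By (b) and (c), a subset $S$ of $\partial\bar J(u)$ satisfies $\overline{co}\,S=\partial\bar J(u)$ as soon as

$$D\bar J(u;h)\le\sup_{p\in S}(p,h)\qquad\text{for every }h.\tag{3.2}$$

### 3.1. *Compact $V$*

*Hypothesis C0.* $V$ is countably compact (for instance, compact or sequentially compact), and $J(x,\cdot)$ is u.s.c. for every $x\in U$.

**THEOREM C1.** *Under hypotheses C0, C1 and C2, $\bar J$ is convex and continuous on $U_0$, and for $u\in U_0$,*

$$\partial\bar J(u)=\overline{co}\bigcup_{v\in\hat V(u)}\partial_1J(u,v).$$

*Proof.* We check (3.2) for $S_0$, which is nonempty by C0 and (b). Let $a>\sup_{p\in S_0}(p,h)$. For every $v$ there is $\tau\in(0,\theta]$ with

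$$J(u+\tau h,v)<\bar J(u)+a\tau.$$

This follows from $d(v)<a$ if $v\in\hat V(u)$, and from continuity at $u$ otherwise. By C0, the inequality holds on a neighborhood $N$ of $v$. Since also $J(u,\cdot)\le\bar J(u)$, convexity gives $[0,\tau]\times N\subset E_a$. The lemma yields $D\bar J(u;h)\le a$. ∎

### 3.2. *Arbitrary $V$*

As in [2, Section 3.2], compactness is now replaced by D2.1. Define

$$\mathscr D=\bigcup_{\{v_n\}\in\mathscr W(u)}\ \bigcap_{k\ge1}\ \overline{\bigcup_{n\ge k}\partial_1J(u,v_n)}.$$

Let $\mathscr D_s\subset\mathscr D$ consist of the limits of convergent sequences $p_n\in\partial_1J(u,v_n)$ with $\{v_n\}\in\mathscr W(u)$.

**THEOREM C2.** *Assume C1 and C2, and let D2.1 hold at $u\in U_0$ for each $h$. Then*

$$\partial\bar J(u)=\overline{co}\,\mathscr D=\bigcap_{\epsilon>0}\overline{co}\,S_\epsilon.$$

*If bounded sequences in $\mathscr U'$ have weak-star convergent subsequences, as when $\mathscr U$ is separable or reflexive, then also $\partial\bar J(u)=\overline{co}\,\mathscr D_s$.*

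*Proof.* We have $\mathscr D\subset\overline{S_\epsilon}$ for every $\epsilon>0$. By (3.1), it remains to check (3.2) for $\mathscr D$. By homogeneity, assume $u+h\in U_0$. For $v\notin V_1(u)$ and $0\le t\le1$,

$$J(u+th,v)\le(1-t)(\bar J(u)-1)+t\bar J(u+h),$$

and the right side is less than $\bar J(u+th)$ for small $t$. We may therefore replace $V$ by $V_1(u)$, where $d$ is bounded by (3.1) and (b).

Theorem D2 gives a maximizing sequence with $d(v_n)\to D\bar J(u;h)$. Choose $p_n\in\partial_1J(u,v_n)$ with $(p_n,h)=d(v_n)$. This bounded sequence has a cluster point $p\in\mathscr D$, and $(p,h)=D\bar J(u;h)$. Under the additional assumption, take for $p$ the limit of a subsequence, so that $p\in\mathscr D_s$. ∎

*Remark 2.* Hypothesis D2.1 cannot be dropped. For $J(x,n)=\max(x-1/n,0)$ on $\mathbb R\times\{1,2,\dots\}$, we have $\partial\bar J(0)=[0,1]$ and $\mathscr D=\{0\}$.

The sets $\mathscr D$ and $\mathscr D_s$ are identified in [2], but the formula with $\mathscr D_s$ fails in general. Take $\mathscr U=\ell^\infty$, $J(x,n)=x_n-1/n$ and $u=0$. Maximizing sequences tend to infinity, and the corresponding coordinate functionals never converge weak-star. Thus $\mathscr D_s$ is empty.

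## 4. CONVEX–CONCAVE DATA

*Hypothesis CC.* $V$ is a convex subset of a vector space, and $J(x,\cdot)$ is concave for every $x\in U$.

Under CC, for $\epsilon\ge0$, the set

$$\Gamma_\epsilon=\{(p,v)\mid J(x,v)\ge\bar J(u)-\epsilon+(p,x-u)\text{ for all }x\in U\}$$

is convex. Its projection on $\mathscr U'$ contains $S_\epsilon$. Taking $x=u$ shows that $(p,v)\in\Gamma_\epsilon$ implies $v\in V_\epsilon(u)$. In particular, the projection of $\Gamma_0$ is exactly $S_0$.

**THEOREM CC1.** *Assume C0, C1, C2 and CC, with either $V$ compact or $\mathscr U$ separable. Then, for $u\in U_0$,*

$$\partial\bar J(u)=\bigcup_{v\in\hat V(u)}\partial_1J(u,v).$$

*Proof.* The set $S_0$ is convex, so by Theorem C1 we need only show that it is closed. Let $(p_i,v_i)\in\Gamma_0$ be a net with $p_i\to p$. If $\mathscr U$ is separable, bounded subsets of $\mathscr U'$ are metrizable, and it suffices to consider sequences. In either case $\{v_i\}$ has a cluster point $v$. By C0, $\Gamma_0$ is closed, so $(p,v)\in\Gamma_0$. ∎

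**THEOREM CC2.** *Assume C1, C2 and CC, and let D2.1 hold at $u\in U_0$ for each $h$. Then*

$$\partial\bar J(u)=\bigcap_{\epsilon>0}\overline{S_\epsilon}.$$

*If $\mathscr U$ is separable, this set equals both $\mathscr D$ and $\mathscr D_s$.*

*Proof.* Call the intersection $P$. By (3.1), $P\subset\partial\bar J(u)$. Conversely, let $q\in\partial\bar J(u)$. By Theorem C2, $q$ lies in the closure of the projection of every $\Gamma_\epsilon$, $\epsilon>0$. So there is a net $(q_i,v_i)\in\Gamma_{\epsilon_i}$ with $q_i\to q$ and $1\ge\epsilon_i\to0$. For each $h$ and small $t>0$,

$$\frac{J(u+th,v_i)-J(u,v_i)}t\ge(q_i,h)-\frac{\epsilon_i}t .$$

Passing to the limit in $i$, and then in $t$ using D2.1, gives $\liminf_iD_1J(u,v_i;h)\ge(q,h)$.

Fix an ultrafilter on the index set that contains its tails. Every family $p_i\in\partial_1J(u,v_i)$ is bounded, and so converges along it. The limits form a convex set $C\subset P$. Choosing $(p_i,h)=D_1J(u,v_i;h)$ shows that $\sup_{p\in C}(p,h)\ge(q,h)$. By (c), $q\in\overline C\subset P$.

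If $\mathscr U$ is separable, $\overline{S_1}$ is metrizable, so each $q\in P$ is the limit of a sequence $p_n\in S_{1/n}$. Hence $P\subset\mathscr D_s\subset\mathscr D\subset P$. ∎

*Remark 3.* In [2] these formulas are stated without separability, for sequentially compact $V$ and for $\mathscr D$ respectively. Some restriction is needed. Let $\omega_1$ be the first uncountable ordinal, $\mathscr U=C([0,\omega_1])$, and $V$ the set of probability vectors in $\ell^1([0,\omega_1))$. Put $J(x,v)=\sum_iv_ix(i)$ and $u=0$.

Every sequence in $V$ is carried by a countable compact interval $[0,\gamma]$. Hence $V$ is sequentially compact in the topology of $\mathscr U'$, and $S_0=\mathscr D=V$. But $\bar J(x)=\max x$, so $\partial\bar J(0)$ contains the point mass at $\omega_1$, which is not in $V$.

## 5. APPLICATION TO THE MINIMAX THEOREM

The idea of deriving minimax theorems from these formulas is due to [2]. With the classical reduction to finitely many $v$ (see Fan [12]), only Theorem CC1 on a simplex is needed.

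*Hypotheses VN.*

- VN1. $U$ is nonempty, convex, and compact in the norm or weak topology. It lies in an open convex set $\tilde U$ on which every $J(\cdot,v)$ is finite and convex. Near each point of $U$, $J$ is bounded above uniformly in $v$.
- VN2. $V$ is convex, and $J(x,\cdot)$ is concave for every $x\in U$.
- VN3. $V$ is compact or sequentially compact, and $J(x,\cdot)$ is u.s.c. for every $x\in U$.

**THEOREM VN.** *Under VN1 and VN2,*

$$\min_{x\in U}\sup_{v\in V}J(x,v)=\sup_{v\in V}\min_{x\in U}J(x,v).$$

*If VN3 also holds, $J$ has a saddle point in $U\times V$.*

*Proof.* By (a) and (b), each $J(\cdot,v)$ is continuous and weakly lower semicontinuous on $\tilde U$. So the minima exist. Let $\bar J$ attain its minimum $m$ over $U$ at $\hat u$, and let $\alpha<m$.

The relatively open sets $\{x\in U\mid J(x,v)>\alpha\}$ cover $U$. Hence $G=\max_{i\le n}J(\cdot,v_i)$ exceeds $\alpha$ on $U$ for some $v_1,\dots,v_n$. Let $u$ minimize $G$ over $U$. The optimality condition for a continuous convex function on a convex set [11, Section 2.9] gives $p\in\partial G(u)$ with $(p,x-u)\ge0$ for all $x\in U$.

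Apply Theorem CC1 to $\sum_i\lambda_iJ(x,v_i)$, with $x\in\tilde U$ and $\lambda$ in the unit simplex. Its upper envelope is $G$. We obtain $\lambda$ such that, for all $x\in U$,

$$J\Big(x,\sum_i\lambda_iv_i\Big)\ge\sum_i\lambda_iJ(x,v_i)\ge G(u)+(p,x-u)>\alpha .$$

Thus $\sup_v\min_xJ\ge m$, and the reverse inequality always holds.

Under VN3, the u.s.c. function $\min_xJ(x,\cdot)$ attains its supremum $m$ at some $\hat v$. Then $J(\hat u,v)\le m\le J(x,\hat v)$ for all $(x,v)\in U\times V$, so $(\hat u,\hat v)$ is a saddle point. ∎
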